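# Convergent schemes of arbitrary order for state constrained reachability without any mesh-dependent parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite difference approximations of the Hamilton–Jacobi obstacle problem that describes capture basins under state constraints. The dimension is arbitrary, the Hamiltonian is Lipschitz and possibly nonconvex, and the data are bounded and Lipschitz. We show that, under a CFL condition, any explicit scheme can be made convergent by a local correction that contains no mesh-dependent parameter. The corrected scheme has uniform error \(O(h^{1/2})\), where \(h\) is the mesh size. On smooth solutions lying above the obstacle, it keeps the order of consistency of the original scheme. For every \(k\), we also give a scheme of this kind whose actual error is \(O(h^k)\) on numerical cones of dependence where the solution and the Hamiltonian are smooth and the obstacle is inactive. This last estimate requires either a nonflatness condition or a generic \(O(h^k)\) perturbation of the initial values. The stencils are independent of \(h\), but large.

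**Key words.** Hamilton–Jacobi equations, state constraints, level-set method, nonmonotone schemes, high-order accuracy, error estimates

**AMS subject classifications.** 65M06, 65M12, 65M15, 49L25, 93B03

## 1. Introduction

This paper asks whether high-order accuracy is compatible with guaranteed convergence in the computation of reachable sets, when the scheme is not tuned to the mesh.

Consider a control system \(\dot\gamma=f(\gamma,\alpha)\) in \(\mathbb R^d\), with controls in a compact set \(A\), a closed constraint set \(\mathcal K=\{g\le0\}\), and a closed target \(\mathcal C=\{\vartheta_0\le0\}\). The capture basin \(\mathrm{Cap}_{\mathcal C}(t)\) consists of the points that can be steered to \(\mathcal C\) at time \(t\) without leaving \(\mathcal K\). For bounded Lipschitz dynamics with convex velocity sets, Bokanowski, Forcadel, and Zidani [6] proved that \(\mathrm{Cap}_{\mathcal C}(t)=\{\vartheta(\cdot,t)\le0\}\), where \(\vartheta\) is the Lipschitz viscosity solution of

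\[
\min\big(\partial_t\vartheta+H(x,\nabla\vartheta),\ \vartheta-g\big)=0,\qquad
\vartheta(\cdot,0)=\max(\vartheta_0,g(\cdot,0)), \tag{1.1}
\]

and \(H(x,p)=\max_{\alpha\in A}(-f(x,\alpha)\cdot p)\). No controllability is needed. Moving constraints make \(g\) depend on time, and two-player games make \(H\) nonconvex.

The estimate \(O(h^{1/2})\) of Crandall and Lions [9] for monotone schemes is extended to (1.1) in [6]. Monotone schemes are first-order accurate at best, so most computations in [6] use instead an ENO scheme of Osher and Shu [19], whose convergence is left unproved. For \(H=H(p)\) and away from the obstacle, both kinds of scheme have the form

\[
v_i^{n+1}=v_i^n-\Delta t\;\mathcal H\bigg(\Big(\frac{v^n_{i+j}-v^n_i}{h}\Big)_{|j|_\infty\le R_1}\bigg), \tag{1.2}
\]

where \(\mathcal H\), \(R_1\), and \(\Delta t/h\) do not depend on \(h\). High-order schemes of this form have been observed to select a wrong solution [7]. To our knowledge, no scheme (1.2) of order higher than one has been proved to converge for general Hamiltonians.

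The existing convergence results fall into three groups. The first requires special structure, such as convexity with a one-sided stability bound [16, 17], or linear transport with an obstacle [4]. The second concerns semi-Lagrangian schemes with \(h=o(\Delta t)\); see [8, 11] and the CWENO analysis in [3]. The third, which is closest to our work, keeps the update within \(\varepsilon(h)\Delta t\) of a monotone update, with \(\varepsilon(h)\to0\), so that the theory of Barles and Souganidis [2] applies. This idea appears in [1, 17, 19] and underlies the filtered schemes of [5, 12, 18] and their adaptive version [10]. The threshold \(\varepsilon(h)\) places these schemes outside the class (1.2).

We construct convergent schemes of the form (1.2) of every order, together with their extension to (1.1). Starting from an arbitrary high-order update, we move it toward a monotone update by an amount governed by its own local residual. The result is not approximately monotone on the grid. Instead, its piecewise polynomial *interpolant* obeys a comparison principle with affine functions, and this is enough for the error estimate.

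Section 2 defines the scheme and states the results. The error estimate is proved in section 3, and the accuracy results in section 4. The appendix contains a positivity lemma for Lagrange interpolation.

**Notation.** We write \(|\cdot|\) for the Euclidean norm and \(Q(x,a)=\{x':|x'-x|_\infty\le a\}\). The nodes are \(x_i=hi\), \(i\in\mathbb Z^d\), and \(t_n=n\Delta t\), where \(\Delta t=\lambda h\) and \(0<h\le1\). Products and maxima of grid functions are taken node by node.

## 2. Main results

We make the following assumptions.

**(H1)** There is \(L>0\) such that, for all \(x,x',p,p'\),
\[
|H(x,p)-H(x,p')|\le L|p-p'|,\qquad |H(x,p)-H(x',p)|\le L(1+|p|)|x-x'|,\qquad |H(x,0)|\le L.
\]

**(H2)** The functions \(\vartheta_0\) on \(\mathbb R^d\) and \(g\) on \(\mathbb R^d\times[0,\infty)\) are bounded and Lipschitz.

**(H3)** The ratio \(\lambda>0\) is fixed, and \(\lambda dL\le1\).

It is classical that (1.1) then has a unique viscosity solution \(\vartheta\) that is bounded and Lipschitz on every strip \(\mathbb R^d\times[0,T]\). By (H3), the Lax–Friedrichs operator
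\[
(S^{LF}v)_i=\frac1{2d}\sum_{l=1}^d(v_{i+e_l}+v_{i-e_l})-\Delta t\,H\bigg(x_i,\Big(\frac{v_{i+e_l}-v_{i-e_l}}{2h}\Big)_{l=1}^d\bigg)
\]
is monotone.

Fix an odd integer \(k\ge3\), which is the highest order to be preserved. Fix also a degree \(q=2s-1\ge k\) with \(s\) odd. We use three linear operators, each of which preserves affine functions.

* \(I\) is piecewise Lagrange interpolation. In one dimension, \(Iv\) coincides on \([x_i,x_{i+1}]\) with the polynomial of degree at most \(q\) interpolating \(v\) at \(x_{i+1-s},\dots,x_{i+s}\). In higher dimensions we take the tensor product.
* \(B\) applies the average with weights \((\frac14,\frac12,\frac14)\) a number \(N\) of times in each coordinate direction.
* \((Wv)_i\) is the mean of the \(v_j\) over \(|j-i|_\infty\le R\).

The integer \(N\) is given by the next lemma, proved in the appendix. We put \(r=s+N\).

**Lemma 1.** *There is \(N=N(q)\) such that \(IBv(x)=\sum_j\omega_j(x)v_j\) with \(\omega_j(x)\ge0\) for all \(j\) and \(x\).*

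The weights \(\omega_j(x)\) sum to one and vanish when \(|x_j-x|_\infty\ge rh\). The integer \(R\ge8r\) and a number \(M\) will be fixed in section 3, depending only on \(d,q,\lambda\).

Let \(S^A\) be any explicit one-step scheme with a fixed finite stencil, intended for \(\partial_tu+H(x,\nabla u)=0\). Given a grid function \(v\), set
\[
z=S^Av,\qquad y=S^{LF}Wv.
\]
We attach two numbers to each node. The first measures how far \(y\) and \(z\) are from a common affine function:
\[
\rho_i=\frac1h\,\min_{\ell\ \text{affine}}\bigg(\sum_{|j-i|_\infty\le R}|y_j-\ell(x_j)|^2+|z_j-\ell(x_j)|^2\bigg)^{1/2}. \tag{2.1}
\]
The second is a residual. Let \(U_i(x,t)\) be the least-squares fit, among polynomials of degree at most \(q\) in each variable, to the values \(((S^A)^nv)_j\) at \((x_j,n\Delta t)\), for \(|j-i|_\infty\le3R\) and \(0\le n\le q\). Put
\[
\begin{aligned}
E_i={}&\frac1h\max_{|j-i|_\infty\le3R}\big(|U_i(x_j,0)-v_j|+|U_i(x_j,\Delta t)-z_j|\big)\\
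&+\max_{Q(x_i,3Rh)\times[0,\Delta t]}\big|\partial_tU_i+H(x,\nabla U_i)\big|.
\end{aligned} \tag{2.2}
\]
Now define
\[
\nu_i=\min\Big\{1,\ \max\Big(\rho_i^{k-1},\frac{ME_i}{\rho_i}\Big)\Big\},\qquad
\chi_i=\prod_{|j-i|_\infty\le2r}\nu_j,\qquad b=z+\nu(y-z), \tag{2.3}
\]
with \(\nu_i=1\) if \(\rho_i=0\).

**Definition 1.** The *corrected scheme* is
\[
v^{n+1}=B\max\big(b,\,g(\cdot,t_{n+1})\big)+(1-\chi)(z-Bz), \tag{2.4}
\]
where \(z,b,\chi\) are computed from \(v=v^n\).

Where the obstacle is inactive, (2.4) reads \(v^{n+1}=Sv^n\), with
\[
Sv=z+B\big(\nu(y-z)\big)+\chi(Bz-z). \tag{2.5}
\]

**Remark 1.** The numbers \(\rho_i\) and \(E_i\) are unchanged when \(x,t,v,h\) are multiplied by a common positive factor, with the \(x\)-dependence of \(H\) rescaled accordingly. In particular, if \(H=H(p)\) and \(S^A\) has the form (1.2), then so does \(S\). This is the sense in which the correction has no mesh-dependent parameter.

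The first theorem requires neither stability nor consistency of \(S^A\).

**Theorem 1 (error estimate).** *Assume (H1)–(H3), and let \(T>0\). There are \(K,h_0>0\), independent of \(S^A\), such that for \(h\le h_0\) and every bounded \(v^0\), the solution of (2.4) satisfies*
\[
\sup_{t_n\le T}\ \sup_{x\in\mathbb R^d}|Iv^n(x)-\vartheta(x,t_n)|\le K\Big(\sqrt h+\sup_i|v_i^0-\vartheta(x_i,0)|\Big).
\]

Since \(Iv^n(x_i)=v_i^n\), this also bounds the error at the nodes.

**Corollary 1.** *Assume (H1)–(H3) in the control setting of section 1, with \(f\) bounded, continuous, and Lipschitz in the state, \(f(x,A)\) convex, and \(g\) independent of time. Take \(v_i^0=\vartheta(x_i,0)\). For \(h\le h_0\) and \(t_n\le T\),*
\[
\{Iv^n\le-K\sqrt h\}\subset\mathrm{Cap}_{\mathcal C}(t_n)\subset\{Iv^n\le K\sqrt h\}.
\]
*If the constrained minimal time \(\mathcal T(x)\) is smaller than \(T\), then \(\min\{t_n\le T:Iv^n(x)\le h^{1/3}\}\) tends to \(\mathcal T(x)\) as \(h\to0\).*

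**Definition 2.** Let \(u\) be a smooth local solution of \(\partial_tu+H(x,\nabla u)=0\). A scheme has *order \(k'\) along \(u\)* if, locally uniformly, it maps every grid function of the form \(u(\cdot,t)+O(h^{k'+1})\) to \(u(\cdot,t+\Delta t)+O(h^{k'+1})\).

For Lipschitz schemes this is the usual order of consistency. It also holds, where \(H\) is smooth, for ENO schemes of order \(k'\) with Runge–Kutta steps of order \(k'\), because every candidate stencil has the required accuracy.

**Theorem 2 (preservation of the order).** *Assume (H1)–(H3), and let \(k'\) be an integer with \(1\le k'\le k\). If \(S^A\) has order \(k'\) along \(u\), then so does \(S\), and so does (2.4) in the region where \(u>g\).*

There is no loss of order at extrema, inflection points, or flat pieces. For example, taking \(k=3\) and \(q=5\) turns second-order ENO with Heun time stepping into a convergent second-order scheme.

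Consistency alone does not bound the actual error, so we also give a scheme for which high-order convergence can be proved. Choose
\[
q>k(k+d+3),\qquad q\equiv1\pmod 4. \tag{2.6}
\]
Let \(D\) be the centered difference gradient of order \(q+1\), and let \((Fv)_i=H(x_i,Dv_i)\). With \(m=q+2\), define
\[
S^A=\sum_{l=1}^m\frac{(-1)^{m-l}\,l^m}{l!\,(m-l)!}\Big(\mathrm{Id}-\frac{\Delta t}{l}F\Big)^{l}, \tag{2.7}
\]
where the power denotes composition. This is the extrapolated Euler method, an explicit Runge–Kutta method of order \(m\) [14, section II.9].

Let \(R_1\) be the stencil radius of the resulting scheme (2.4). A *numerical cone* is a set
\[
\Gamma=\{(x,t):0\le t\le\bar t,\ |x-\bar x|_\infty\le R_1(\bar t-t)/\lambda\}.
\]
For \(\xi\) in the unit disc of \(\mathbb R^2\), put \(\varphi_\xi(\tau)=\xi_1\cos\tau+\xi_2\sin\tau\).

**Theorem 3 (convergence with order \(k\)).** *Assume (H1)–(H3), use (2.6)–(2.7), and let \(\lambda\) be small enough in terms of \(d,q,L\). Let \(\Gamma\) be a numerical cone. Suppose that \(\vartheta>g\) on \(\Gamma\), that \(\vartheta\) is \(C^\infty\) near \(\Gamma\) up to \(t=0\), and that \(H\) is \(C^\infty\) near \(\{(x,\nabla\vartheta(x,t)):(x,t)\in\Gamma\}\). Take*
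\[
v_i^0=\vartheta(x_i,0)+h^k\varphi_\xi(e_1\cdot x_i).
\]
*There is \(K\) such that, for all small \(h\), the estimate*
\[
\max_{(x_i,t_n)\in\Gamma}|v_i^n-\vartheta(x_i,t_n)|\le Kh^k
\]
*holds in each of the following cases:*

(i) *\(\xi=0\), and at every point of \(\Gamma\) some space derivative of \(\vartheta\) of order between \(2\) and \(k+d+4\) is nonzero;*

(ii) *\(\xi\) lies outside an exceptional subset of the unit disc, which depends on \(h\) and has measure at most \(Kh\).*

**Remark 2.** The proof of Theorem 1 works for any polynomials \(U_i\) of the stated degree, and with \(E_i\) replaced by any upper bound. Thus the maximum over a box in (2.2) need not be computed exactly. Suppose, for instance, that \(H=H(p)\) has bounded derivatives of order \(q\). One may replace \(H\) by its Taylor polynomial of degree \(q-1\) at \(\nabla U_i(x_i,0)\), and estimate the polynomial residual and the Taylor remainder through coefficients in the scaled variables. On smooth data the resulting bound is \(O(E_i+h^q)\), so Theorems 2 and 3 also remain valid.

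**Remark 3.** The values of \(R\) and \(M\) produced by the proof are large, and we make no claim of practical efficiency. We do not prove convergence of uncorrected ENO schemes. At points whose numerical cone meets a kink or the contact set, our estimate is that of Theorem 1.

### 2.1. Some comments

We compare the construction with three earlier ideas.

**Filtering.** A filtered scheme stays close to its monotone component, whereas (2.5) stays close to its accurate component; see (4.1). The difference appears at small scales. Let \(H=H(p)\) and consider the solutions \(\delta\,u(x/\delta,t/\delta)\). If the number \(\delta/h\) of points per feature is fixed, a filtered scheme reduces to its monotone component as \(h\to0\). By Remark 1, the accuracy of our scheme relative to \(\delta\) depends only on \(\delta/h\).

**Residual viscosity.** Diffusion proportional to a residual is a well-known device for conservation laws; see Johnson, Szepessy, and Hansbo [15] and Guermond, Pasquetti, and Popov [13]. The term \(ME_i/\rho_i\) is of this type. The point here is that a fixed constant \(M\) yields a maximum-norm comparison principle.

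**Bounds on a reconstruction.** Sanders [21] and Zhang and Shu [23] avoided order barriers for conservation laws by measuring the total variation on a reconstruction instead of on grid values. Lemma 3 applies the same viewpoint to affine barriers.

## 3. Proof of the error estimate

In this section, \(C\) denotes constants depending only on \(d,q,\lambda\). Constants \(C_R\) may also depend on \(R\). Constants \(K\) may depend on all fixed parameters and data, but not on \(h\), \(v\), or \(S^A\).

**Lemma 2.** *There are \(c_0>0\) and \(R_0\), depending only on \(d,q\), with the following property. Let \(h=1\) and \(R\ge R_0\). Let \(\phi\) be a polynomial of degree at most \(q\) in each variable, and put \(\|\phi\|=\max_{Q(0,3R)}|\phi|\). Then*
\[
\max_{Q(0,3R)}|\nabla\phi|\le\frac CR\|\phi\|,\qquad (W|\phi|)_j\ge c_0\|\phi\|\quad\text{for }|j|_\infty\le R.
\]

*Proof.* Rescale by \(R\). The first inequality follows from the equivalence of norms in finite dimension. By the same equivalence and compactness, the integral mean of \(|\phi|\) over \(Q(j,R)\) is at least \(2c_0\|\phi\|\), uniformly for \(|j|_\infty\le R\). By the first inequality, the discrete mean differs from it by at most \(C\|\phi\|/R\). ∎

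The next lemma takes the place of monotonicity.

**Lemma 3 (comparison with affine functions).** *One can choose \(R\) and \(M\), depending only on \(d,q,\lambda\), so that the following holds for every \(P>0\), with \(K=K(P)\). Let \(v^+\) be obtained from a grid function \(v\) by one step of (2.4), with a \(P\)-Lipschitz obstacle \(g\). Let \(x\in\mathbb R^d\), let \(\ell\) be affine with gradient \(p\), \(|p|\le P\), and put \(\ell^+=\ell-\Delta t\,H(x,p)\). Then:*

(i) \(Iv^+(x)\ge g(x)-Kh\).

(ii) *If \(Iv\ge\ell\) on \(Q(x,4Rh)\), then \(Iv^+(x)\ge\ell^+(x)-Kh^2\).*

(iii) *If \(Iv\le\ell\) on \(Q(x,4Rh)\), then \(Iv^+(x)\le\max\big(\ell^+(x)+Kh^2,\ g(x)+Kh\big)\).*

*Proof.* Divide space, time, and all function values by \(h\). The mesh size becomes \(1\) and the time step becomes \(\lambda\), while \(\rho,E,\nu,\chi\) are unchanged. The errors \(Kh\) and \(Kh^2\) in the statement become \(K\) and \(Kh\). The parameter \(h\) now enters only through
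\[
|H(x',p)-H(x,p)|\le Kh\qquad\text{for }x'\in Q(x,4R). \tag{3.1}
\]
Call a node *near* if it lies in \(Q(x,r)\). Let \(i\) minimize \(\nu\) over the nodes of \(Q(x,3r)\), and put \(\bar\nu=\sum_j\omega_j(x)\nu_j\). All near nodes lie in \(Q(i,R/2)\). By (2.3),
\[
\nu_i\le\bar\nu\le1,\qquad \chi_j\le\bar\nu\quad\text{for every near node }j, \tag{3.2}
\]
because the product defining \(\chi_j\) contains the factors of all near nodes.

**Step 1. Proof of (i).** If \(\chi_j<1\), then \(\rho_l<1\) for some \(l\in Q(j,2r)\). Thus \(z\) is within \(1\) of an affine function on \(Q(l,R)\), and \(|z_j-(Bz)_j|\le2\). Consequently,
\[
\big|I\big((1-\chi)(z-Bz)\big)\big|\le C\quad\text{everywhere}. \tag{3.3}
\]
Lemma 1 now gives \(Iv^+(x)\ge\sum_j\omega_j(x)g_j-C\ge g(x)-K\).

**Step 2. Reduction of (ii).** Since \(v^+=Sv+B(g-b)_+\), Lemma 1 gives \(Iv^+\ge ISv\). It therefore suffices to prove
\[
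Iv\ge\ell\ \text{ on }Q(x,4R)\quad\Longrightarrow\quad ISv(x)\ge\ell^+(x)-Kh. \tag{3.4}
\]
Assume the left-hand side. In particular, \(v\ge\ell\) at the nodes of \(Q(i,3R)\). Let \(G\ge0\) be the maximum of \(v-\ell\) over these nodes. The monotonicity of \(S^{LF}W\) and (3.1) give
\[
-Kh\le y_j-\ell^+(j)\le G+Kh\qquad\text{for }j\in Q(i,R). \tag{3.5}
\]
If \(\nu_i=1\), then \(\nu=\chi=1\) at all near nodes. Hence \(ISv(x)=\sum_j\omega_j(x)y_j\), and (3.4) follows. In Steps 3 and 4 we assume \(\nu_i<1\), and write \(E=E_i\) and \(U=U_i\).

**Step 3. Estimates from the residual.** Put
\[
\phi_0=U(\cdot,0)-\ell,\qquad \phi_1=U(\cdot,\lambda)-\ell^+,
\]
and let \(\|\cdot\|\) denote the maximum norm on \(Q(i,3R)\). At the nodes of this cube, \(|\phi_0-(v-\ell)|\le E\). Hence, by Lemma 2,
\[
G-E\le\|\phi_0\|\le C(G+E). \tag{3.6}
\]
Since \(I\) reproduces \(U(\cdot,0)\), we have \(|Iv-U(\cdot,0)|\le CE\) on \(Q(i,2R)\). Therefore \(\phi_0\ge-CE\) on the whole of that cube.

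By (2.2), (H1), and (3.1), the polynomial \(\Phi(x',t)=U(x',t)-\ell(x')+tH(x,p)\) satisfies
\[
|\partial_t\Phi|\le L|\nabla\Phi|+E+Kh\qquad\text{on }Q(i,3R)\times[0,\lambda].
\]
The classical comparison in cones of speed \(L\), together with \(\lambda L\le1\), yields
\[
-CE-Kh\le\phi_1\le C(G+E)+Kh\qquad\text{on }Q(i,R). \tag{3.7}
\]
Lemma 2 then gives \(\|\phi_1\|\le C(G+E)+Kh\).

Put \(\zeta=z-\ell^+\). This function differs from \(\phi_1\) by at most \(E\) at the nodes of \(Q(i,3R)\). Using \(\ell^+\) as a competitor in (2.1), we deduce from (3.5) and (3.7) that
\[
\rho_i\le C_R(G+E)+Kh.
\]
With this constant \(C_R\), choose \(M=(R+1)C_R\). Since \(\nu_i<1\), we have \(ME\le\nu_i\rho_i\). Absorbing the term \(C_RE\) and using (3.2), we obtain
\[
E\le\bar\nu\,\frac GR+Kh. \tag{3.8}
\]

**Step 4. The monotone part compensates for the residual.** Let \(\zeta_*=I\zeta(x)\). Then \(|\zeta_*-\phi_1(x)|\le CE\). From (3.7), (3.8), and the gradient bound in Lemma 2, we get
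\[
\zeta_*\ge-C\bar\nu\,\frac GR-Kh,\qquad |\zeta_j-\zeta_*|\le C\frac GR+Kh\quad\text{at near nodes}. \tag{3.9}
\]
For \(j\in Q(x,s)\), the value \((Bz-z)_j=(B\zeta-\zeta)_j\) involves only near nodes. Thus (3.2) and (3.9) give
\[
\big|I\big(\chi(Bz-z)\big)(x)\big|\le C\bar\nu\,\frac GR+Kh. \tag{3.10}
\]

On the other hand, \(v-\ell\) is nonnegative. For \(j\in Q(i,R)\), Lemma 2 and (3.6) therefore give
\[
(W(v-\ell))_j\ge(W|\phi_0|)_j-E\ge c_0G-CE.
\]
Applying \(S^{LF}\) and using (3.8), we find
\[
y_j-\ell^+(j)\ge\Big(c_0-\frac CR\Big)G-Kh\quad\text{at near nodes}. \tag{3.11}
\]

By (2.5),
\[
\begin{aligned}
ISv(x)-\ell^+(x)={}&(1-\bar\nu)\zeta_*+\sum_j\omega_j(x)\nu_j\big[(y_j-\ell^+(j))-(\zeta_j-\zeta_*)\big]\\
&+I\big(\chi(Bz-z)\big)(x).
\end{aligned}
\]
The numbers \(\omega_j(x)\nu_j\) are nonnegative and sum to \(\bar\nu\). Hence (3.9)–(3.11) imply
\[
ISv(x)-\ell^+(x)\ge\bar\nu\Big(c_0-\frac CR\Big)G-Kh.
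\]
Here \(c_0\) and \(C\) are independent of \(R\) and \(M\). We fix \(R\ge\max(8r,R_0,C/c_0)\), which also fixes \(M\). This proves (3.4), and hence (ii).

**Step 5. Proof of (iii).** Change the signs of \(v,z,U_j,\ell\), and replace \(H(x,p)\) by \(-H(x,-p)\). This leaves \(\rho,E,\nu\) unchanged. Under the hypothesis of (iii), the proofs of (3.4) and (3.5) thus give
\[
ISv(x)\le\ell^+(x)+Kh,\qquad y_j\le\ell^+(j)+K_0h\quad\text{for }j\in Q(i,R). \tag{3.12}
\]
We shall find \(K_1\) such that
\[
\ell^+(x)\ge g(x)+K_1\quad\Longrightarrow\quad Iv^+(x)\le\ell^+(x)+Kh. \tag{3.13}
\]
This suffices: if \(\ell^+(x)<g(x)+K_1\), we add a constant to \(\ell\) until equality holds.

Assume the left-hand side of (3.13). At near nodes we have \(g\le\ell^+-K_2\), where \(K_2=K_1-2Pr\sqrt d\) may be taken positive. If \(\nu_i=1\), then \(Iv^+(x)=\sum_j\omega_j(x)\max(y_j,g_j)\), and (3.12) gives the conclusion. If \(b\ge g\) at all near nodes, then \(Iv^+(x)=ISv(x)\), and (3.12) applies again.

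It remains to treat the case where \(\nu_i<1\) and \(b_j<g_j\) at some near node \(j\). Then \(\rho_i<1\), so \(y\), \(z\), and \(b\) are all within \(1\) of one affine function \(\ell_*\) at the nodes of \(Q(i,R)\). By (3.12), the affine function
\[
\psi=\ell^++K_0+1-\ell_*
\]
is nonnegative on \(Q(i,R)\). Its values on \(Q(i,R/2)\) therefore lie between \(\psi(i)/2\) and \(3\psi(i)/2\). Since \(\ell_*(j)\le b_j+1<g_j+1\), we have \(\psi(j)\ge K_2\). Hence \(\psi\ge K_2/3\) at all near nodes, and there
\[
\max(b,g)\le\ell^++K_0+2-K_2/3.
\]
Lemma 1 and (3.3) give \(Iv^+(x)\le\ell^+(x)+K_0+C-K_2/3\). This proves (3.13) for \(K_1\) large. ∎

*Proof of Theorem 1.* We use the doubling of variables of [6, 9], applied to the continuous functions \(w^n=Iv^n\). Each \(w^n\) is bounded, by induction and Lemma 3 with constant \(\ell\).

Let \(\Lambda\) be a Lipschitz constant for \(\vartheta\) and \(g\) on \(\mathbb R^d\times[0,T+1]\), and let \(\bar H=\sup\{|H(x,p)|:x\in\mathbb R^d,\ |p|\le\Lambda+2\}\). Fix a sign \(\sigma=\pm1\). Extend \(\vartheta\) to negative times by \(\vartheta(x,t)=\vartheta(x,0)-\sigma\bar Ht\). Put \(\varepsilon=\sqrt h\) and \(\langle x\rangle=(1+|x|^2)^{1/2}\). For \(0<\alpha\le\varepsilon\) and \(0<\eta\le1\), consider
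\[
\Psi=\sigma\big(\vartheta(x',t')-w^n(x)\big)-\frac{|x-x'|^2+|t_n-t'|^2}{2\varepsilon}-\eta t'-\alpha\langle x'\rangle,
\]
where \(x,x'\in\mathbb R^d\), \(0\le t_n\le T\), and \(t'\le T+1\). This function attains its maximum. At a maximum point, set
\[
p=\sigma\,\frac{x'-x}\varepsilon,\qquad \mu=\sigma\,\frac{t'-t_n}\varepsilon.
\]
The Lipschitz continuity of \(\vartheta\) gives \(|p|\le\Lambda+1\) and \(|\mu|\le K\). In particular, \(t'<T+1\) for small \(h\).

We claim that, for a suitable \(\eta=O(\sqrt h)\), one of the following holds:

(a) \(n=0\);

(b) \(\sigma=1\), \(t'>0\), and \(\vartheta(x',t')\le g(x',t')\);

(c) \(\sigma=-1\) and \(w^n(x)\le g(x,t_n)+Kh\), with \(K\) as in Lemma 3.

Suppose that none holds. Then
\[
\sigma\big(\mu+H(x',p+\sigma\alpha\nabla\langle x'\rangle)\big)+\eta\le0. \tag{3.14}
\]
For \(t'>0\), this is the viscosity inequality for \(\vartheta\). For \(t'\le0\), maximality under a decrease of \(t'\) gives \(\sigma\mu+\eta\le-\bar H\), which implies (3.14).

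Next, compare the value of \(\Psi\) at \((x,n)\) with its values at \((\tilde x,n-1)\). This shows that \(\sigma(w^{n-1}-\ell)\ge0\) on \(Q(x,4Rh)\), where
\[
\ell(\tilde x)=w^n(x)+p\cdot(\tilde x-x)-\mu\Delta t-\sigma C_Rh^2/\varepsilon.
\]
Lemma 3(ii) or (iii), according to the sign of \(\sigma\), gives
\[
\sigma\big(\mu+H(x,p)\big)\ge-Kh/\varepsilon. \tag{3.15}
\]
Subtracting (3.15) from (3.14) and using (H1), we obtain
\[
\eta\le K(h/\varepsilon+\varepsilon+\alpha)\le K_*\sqrt h,
\]
with \(K_*\) independent of \(\eta\) and \(\alpha\). The choice \(\eta=2K_*\sqrt h\), admissible for small \(h\), proves the claim.

Let \(\delta_0=\sup_i|v_i^0-\vartheta(x_i,0)|\). In each of the three cases,
\[
\sigma\big(\vartheta(x',t')-w^n(x)\big)\le K(\sqrt h+\delta_0).
\]
In case (a) this follows from the interpolation error, in case (b) from Lemma 3(i), and in case (c) from \(\vartheta\ge g\). Since \(t'\ge-K\varepsilon\), it follows that \(\max\Psi\le K(\sqrt h+\delta_0)\). Evaluate \(\Psi\) on the diagonal \((x',t')=(x,t_n)\) and let \(\alpha\to0\). The two signs \(\sigma\) give the theorem. ∎

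*Proof of Corollary 1.* By [6, Theorem 1 and Proposition 1], we have \(\mathrm{Cap}_{\mathcal C}(t)=\{\vartheta(\cdot,t)\le0\}\) and \(\mathcal T(x)=\inf\{t:\vartheta(x,t)\le0\}\). The inclusions follow from Theorem 1.

At the first \(t_n\ge\mathcal T(x)\) we have \(\vartheta(x,t_n)\le Kh\). The numerical time is therefore at most \(\mathcal T(x)+\Delta t\) for small \(h\). Every limit point \(t\) of the numerical times satisfies \(\vartheta(x,t)\le0\), so \(t\ge\mathcal T(x)\). ∎

## 4. Proofs of the accuracy results

*Proof of Theorem 2.* By (2.1), both \(|y_j-z_j|\) and \(|(Bz-z)_j|\) are at most \(2h\rho_j\). Moreover, \(\chi_j\le\nu_j\) and \(\nu_j\rho_j\le\max(\rho_j^k,ME_j)\). Thus every grid function satisfies
\[
|(Sv-S^Av)_i|\le4h\max_{|j-i|_\infty\le r}\max\big(\rho_j^k,\,ME_j\big). \tag{4.1}
\]

Let \(v=u(\cdot,t)+O(h^{k'+1})\). Both \(y\) and \(z\) equal \(u(\cdot,t+\Delta t)+O(h^2)\), so \(\rho=O(h)\). By Definition 2,
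\[
(S^A)^nv=u(\cdot,t+n\Delta t)+O(h^{k'+1})\qquad\text{for }0\le n\le q.
\]
In scaled variables, the least-squares fit is a fixed linear projection. It reproduces the Taylor polynomial of \(u\) of degree \(k'\le q\). Hence, on the box in (2.2), the function \(U_i-u(\cdot,t+\cdot)\) is \(O(h^{k'+1})\), and its first derivatives are \(O(h^{k'})\). By (H1),
\[
E=O(h^{k'}). \tag{4.2}
\]
Now (4.1) gives \(Sv=S^Av+O(h^{k'+1})\). Where \(u>g\), we have \(b>g\) for small \(h\), so (2.4) coincides with \(S\). ∎

*Proof of Theorem 3.* We follow the expansion method of Strang [22]. The additional task is to show that the nonsmooth term \(ME/\rho\) is never selected in (2.3). This is the purpose of the term \(\rho^{k-1}\).

Let \(\widetilde S\) be the operator (2.5) with \(\nu=\rho^{k-1}\). Since \(k-1\) is even, \(\widetilde Sv\) is a polynomial in the values of \(y\) and \(z\). Set \(a=D_pH(x,\nabla\vartheta)\). We work on a slightly larger cone on which the hypotheses still hold. Backward characteristics of \(a\) remain in this cone, because \(|a|\le L\le R_1/\lambda\). All estimates below are uniform in \(\xi\).

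**Step 1. An approximate discrete solution.** For smooth \(\psi\) close to \(\vartheta\) in \(C^1\), the quantity
\[
\frac{\psi(x,t+\Delta t)-\widetilde S\psi(\cdot,t)(x)}{\Delta t}
\]
is smooth in \((x,t,h)\) up to \(h=0\). Its Taylor coefficients in \(h\) are differential expressions in \(\psi\). It equals \(\partial_t\psi+H(x,\nabla\psi)\) at \(h=0\), and it is \(O(h^k)\) for \(\psi=\vartheta\).

Put \(J=q+d\), substitute
\[
u_h=\vartheta+\sum_{l=k}^{J}h^lu_l,
\]
and cancel the successive powers of \(h\). This gives linear transport equations
\[
\partial_tu_l+a\cdot\nabla u_l=F_l,
\]
where \(F_l\) is determined by \(\vartheta,u_k,\dots,u_{l-1}\). Solve them with \(u_k(x,0)=\varphi_\xi(e_1\cdot x)\) and \(u_l(x,0)=0\) for \(l>k\). The solutions are smooth in \((x,t,\xi)\), and
\[
u_h(x_i,0)=v_i^0,\qquad u_h(\cdot,t+\Delta t)-\widetilde Su_h(\cdot,t)=O(h^{J+2}). \tag{4.3}
\]

**Step 2. The scheme coincides with \(\widetilde S\) near \(u_h\).** Consider the update of a node of \(\Gamma\) at time \(t_{n+1}\). Suppose that, on its stencil,
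\[
v=u_h(\cdot,t_n)+e,\qquad |e|\le h^{q+1}. \tag{4.4}
\]
The function \(u_h(\cdot,t_n)\) is smooth, uniformly in \(h\). By the method of characteristics, it is the initial value of a local smooth solution of the Hamilton–Jacobi equation, with uniform bounds. The scheme (2.7) has order \(q\) along this solution. The proof of (4.2), which used only \(k'\le q\), gives
\[
E\le Kh^q,\qquad \rho\le Kh. \tag{4.5}
\]
We claim that, in both cases of the theorem, there is \(c>0\) such that
\[
\rho\ge c\,h^{k+d+3}. \tag{4.6}
\]

Write \(Z=S^Au_h(\cdot,t_n)\), viewed as a smooth function of \(x\) and \(\xi\). Then \(z=Z+O(h^{q+1})\), and \(Z=\vartheta(\cdot,t_n)+O(h)\) with all its space derivatives.

In case (i), put \(m_0=k+d+4\), so that \(m_0\le q\le2R\). On polynomials of degree at most \(m_0\), modulo affine functions, the discrete norm in (2.1) is equivalent to the norm of the scaled coefficients. Taylor expansion of \(Z\) therefore gives
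\[
h\rho_i\ge c\sum_{2\le|\beta|\le m_0}h^{|\beta|}|\partial^\beta Z(x_i)|-Kh^{m_0+1}\ge c'h^{m_0}
\]
for small \(h\), by the hypothesis and compactness. This is (4.6).

In case (ii), let \(\pi(x,t)\) be the first coordinate of the initial point of the characteristic through \((x,t)\). The flow is a diffeomorphism, so \(|\nabla\pi|\ge c\). Since \(F_k\) is independent of \(\xi\),
\[
u_k=u_k|_{\xi=0}+\varphi_\xi\circ\pi.
\]
At \((x_i,t_n)\), the Laplacian of the last term is a linear form in \(\xi\):
\[
\varphi_\xi''(\pi)\,|\nabla\pi|^2+\varphi_\xi'(\pi)\,\Delta\pi=\beta_{i,n}\cdot\xi.
\]
The map \(\xi\mapsto(\varphi_\xi'(\pi),\varphi_\xi''(\pi))\) is an isometry, so \(|\beta_{i,n}|\ge c^2\). Define
\[
\Theta_{i,n}(\xi)=\frac1{h^2}\sum_{l=1}^d\big(Z(x_i+he_l)-2Z(x_i)+Z(x_i-he_l)\big).
\]
Then
\[
\nabla_\xi\Theta_{i,n}=h^k\big(\beta_{i,n}+O(h)\big).
\]
For small \(h\), the function \(\Theta_{i,n}\) thus increases at a rate at least \(c^2h^k/2\) in the direction of \(\beta_{i,n}\). By Fubini's theorem, the set of \(\xi\) for which \(|\Theta_{i,n}|\le h^{k+d+2}\) has measure at most \(Kh^{d+2}\).

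There are \(O(h^{-d-1})\) pairs \((i,n)\). The union of these sets therefore has measure at most \(Kh\), and we take it as the exceptional set. Outside it,
\[
h^{k+d+4}\le h^2|\Theta_{i,n}|\le Kh\rho_i+Kh^{q+1},
\]
which gives (4.6).

By (2.6), (4.5), and (4.6), we have \(ME\le\rho^k\) and \(0<\rho<1\) for small \(h\). Hence \(\nu=\rho^{k-1}\). Also \(b>g\), because \(\vartheta>g\). Under (4.4), the update (2.4) is therefore \(\widetilde Sv\).

**Step 3. Stability.** Extend \(a(\cdot,t_n)\) outside the time section of \(\Gamma\) by composing it with the projection onto that cube. The extension is Lipschitz and bounded by \(L\). Let \(X=-\Delta t\,a(\cdot,t_n)\cdot D\), acting on \(\ell^2(\mathbb Z^d)\).

The stability polynomial of (2.7) has degree \(m\), and the method has order \(m\). This polynomial is therefore
\[
\Pi(X)=\sum_{l=0}^m\frac{X^l}{l!}.
\]
Under (4.4), all stage gradients equal \(\nabla\vartheta+O(h)\), so the derivative of \(S^A\) is \(\Pi(X)+O(h)\).

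To treat the correction, subtract a local affine approximation \(\ell\) of \(\vartheta(\cdot,t_{n+1})\). Then \((\widetilde Sv-S^Av)/h\) is a fixed polynomial in the values of \((y-\ell)/h\) and \((z-\ell)/h\). These values are \(O(h)\), and the polynomial vanishes to order at least \(k\) at the origin. The derivative of \(\widetilde S-S^A\) with respect to \(v\) is thus \(O(h^{k-1})\). Consequently,
\[
\widetilde S(u_h+e)-\widetilde Su_h=\Pi(X)e+O\Big(h\max_{\text{stencil}}|e|\Big). \tag{4.7}
\]

Since \(m+1\) is divisible by \(4\), we have, for real \(\tau\),
\[
|\Pi(\mathrm i\tau)|^2=1-\frac{2\tau^{m+1}}{(m+1)!}+O(|\tau|^{m+2}).
\]
Hence \(|\Pi(\mathrm i\tau)|\le1\) on some interval \(|\tau|\le\tau_0(q)\). Centered differences are skew-adjoint and \(a\) is Lipschitz, so the symmetric part of \(X\) has norm \(O(h)\). Its skew-adjoint part has norm at most \(\tau_0\) if \(\lambda\) is small enough in terms of \(d,q,L\). By the spectral theorem,
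\[
\|\Pi(X)\|_{\ell^2\to\ell^2}\le1+Kh. \tag{4.8}
\]

**Step 4. Conclusion.** Put \(e^n=v^n-u_h(\cdot,t_n)\) at the nodes of the time section of \(\Gamma\), and \(e^n=0\) elsewhere. The stencil of every node of the next section lies in the current one. As long as \(\|e^n\|_\infty\le h^{q+1}\), Step 2 and (4.3), (4.7), (4.8) give
\[
\|e^{n+1}\|_{\ell^2}\le(1+Kh)\|e^n\|_{\ell^2}+Kh^{J+2-d/2}.
\]
Since \(e^0=0\), the discrete Gronwall lemma yields
\[
\|e^{n+1}\|_\infty\le\|e^{n+1}\|_{\ell^2}\le Kh^{J+1-d/2}=Kh^{q+1+d/2}.
\]
For small \(h\) this is at most \(h^{q+1}\), which closes the induction. Finally, \(u_h-\vartheta=O(h^k)\), and the theorem follows. ∎

## Appendix. Positivity of smoothed Lagrange interpolation

We use the two-variable case of Pólya's theorem [20], in the following form. Suppose a real Laurent polynomial \(V(w)\) is positive for \(w>0\), and its lowest and highest coefficients are positive. Then, for all large \(n\), every coefficient of \((1+w)^nV(w)\) between its lowest and highest degrees is positive.

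*Proof of Lemma 1.* The weights are tensor products, so we may take \(d=1\), \(h=1\), and \(x=\theta\in[0,1]\). By reflection we may assume \(\theta\le\frac12\). Write
\[
Iv(\theta)=\sum_{j=1-s}^s l_j(\theta)v_j,\qquad P_\theta(w)=\sum_{j=1-s}^s l_j(\theta)w^j.
\]
The weights \(\omega_j(\theta)\) are the coefficients of \((4w)^{-N}(1+w)^{2N}P_\theta(w)\).

For \(w>0\), the number \(P_\theta(w)\) is the value at \(\theta\) of the interpolant of \(x\mapsto w^x\). The remainder formula gives, for some real \(x_*\),
\[
w^\theta-P_\theta(w)=\frac{(\log w)^{2s}\,w^{x_*}}{(2s)!}\prod_{j=1-s}^s(\theta-j).
\]
The product has \(s\) negative factors, and \(s\) is odd. Hence \(P_\theta(w)\ge w^\theta>0\).

The extreme coefficients are
\[
l_s(\theta)=\frac1{(2s-1)!}\prod_{j=1-s}^{s-1}(\theta-j),\qquad l_{1-s}(\theta)=l_s(1-\theta).
\]
Since \(s\ge3\) is odd, both are positive on \((0,\frac12]\) and have a simple zero at \(\theta=0\). As \(P_0=1\), the family \(V_\theta=(P_\theta-1)/\theta\) extends continuously to \([0,\frac12]\), with extreme coefficients bounded below by a positive constant. There is therefore \(\kappa_0>0\) such that \(\kappa_0+V_\theta(w)>0\) for all \(\theta\) and all \(w>0\).

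Set \(\kappa(\theta)=\min(\kappa_0,1/\theta)\). Then
\[
P_\theta=(1-\theta\kappa(\theta))+\theta\,\big(\kappa(\theta)+V_\theta\big).
\]
The first term is a nonnegative constant. The polynomial \(\kappa(\theta)+V_\theta\) equals either \(\kappa_0+V_\theta\) or \(P_\theta/\theta\), so it satisfies the hypotheses of Pólya's theorem. It depends continuously on \(\theta\), and its extreme degrees are always \(1-s\) and \(s\).

Strict positivity of the coefficients of \((1+w)^{2N}(\kappa(\theta)+V_\theta)\) is an open condition in \(\theta\), and it persists when \(N\) increases. By compactness, one \(N\) works for all \(\theta\in[0,\frac12]\). ∎
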